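# A Carnot Limit and the Price of Symmetric Stepping in Pitch-Locked Hip Energized Hopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Rozen-Levy, McMahon and Koditschek prove that a pitch-locked spring-mass hopper with nonzero net hip impulse cannot have a period one gait with symmetric stepping, provided gravity acts along the leg. We study how far this theorem extends, keeping their pinned toe and allowing arbitrary hip torque. Let $\rho$ be the ratio of the shortest leg length to the rest length.

In their model, symmetric gaits powered by the hip alone exist, but at most the fraction $1-\rho^2$ of the hip's positive work reaches the leg. The hip must absorb the rest by braking. This Carnot-type limit is one end of a sharp tradeoff between braking and stepping asymmetry.

With vertical gravity, the limit holds for period one gaits up to a factor $1+O(\varepsilon)$, where $\varepsilon=gT_s^2/r_0$ is formed from the stance time and rest length. This bound requires $\rho$ bounded away from zero and $\varepsilon$ small, and it is uniform in stiffness, damping and speed. The restriction on $\rho$ is necessary: for stiff, lightly damped, almost fully compressed legs we construct symmetric gaits whose hip torque is strictly forward throughout stance. The asymmetry theorem therefore fails without its gravity assumption.

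## 1 Introduction

A legged robot without a shank actuator must replace the energy lost in its leg spring through some other joint. Rozen-Levy et al. (2026) show that the hip of the Penn Jerboa can do so. Their controller adds angular energy in stance. It then transfers that energy to the spring by landing at a leg angle that does not mirror the liftoff angle.

Their Theorem 2, which we call the *asymmetry theorem*, says that such asymmetry is unavoidable. It leaves three questions open. It calls a gait hip energized when the torque has a nonzero integral, although a torque with zero integral can still do work. It does not say how much asymmetry a general controller needs. Finally, it assumes that gravity exerts no moment about the toe.

This paper addresses all three by treating the hip as part of a heat engine. Let $L$ be the angular momentum about the toe, $r$ the leg length, and $K=L^2/2m$. If gravity acts along the leg, the hip does work $dK/r^2$. Thus $K$ plays the part of entropy and $1/r^2$ that of temperature. Symmetric flight leaves $K$ unchanged, so the hip must take back all the $K$ that it supplies. The best it can do is to supply $K$ with the leg short and remove it with the leg long. Asymmetric flight removes $K$ at no cost.

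### 1.1 Background Literature

Hopping with a single hip motor was demonstrated by Sato and Buehler (2004). Ankaralı and Saranlı (2010) and Shen and Seipel (2012) studied the damped spring-loaded inverted pendulum (SLIP) under particular hip torque laws. Drama and Badri-Spröwitz (2019) computed the positive and negative hip work of virtual point controllers in simulation.

Symmetry as a principle of running is due to Raibert (1986). Sever et al. (2026) recently obtained families of symmetric gaits for a trunk model with an undamped leg. Kowalczyk and Wróblewska (2026) numerically obtained asymmetric gaits by switching the spring parameters at midstance. The closest results to ours are the asymmetry theorem and the corollary following it, which gives the asymmetry of one controller in an averaged model. We know of no earlier lower bound on braking that applies to all controllers.

The underlying mechanism is classical. A swing is pumped by changing its length at two different angular momenta (Tea and Falk 1968). An efficiency equal to one minus a squared length ratio appears in the particle-in-a-box engine of Bender et al. (2000). We also use the standard adjoint test for controllability, and deadbeat control of the return map as in Saranlı et al. (1998).

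### 1.2 Contributions

Write $\eta$ for the ratio of the damper loss to the positive hip work. All results assume a locked pitch and a pinned toe.

**Table 1.** Models, results and further assumptions.

| Gravity | Result | Assumptions | Location |
|---|---|---|---|
| Radial | $\eta\le1-\rho^2$ | Symmetric stepping, any period | Corollary 1 |
| Radial | Sharp tradeoff of braking and asymmetry | Stiff, lightly damped leg for sharpness | Theorems 1, 2(a) |
| Either | Symmetric gaits with $\eta$ near $1-\rho^2$ | Any damping ratio, sufficiently stiff leg | Theorem 2(b) |
| Vertical | $\eta\le(1+C\varepsilon)(1-\rho^2)$ | Symmetric, period one, $\rho\ge\rho_0$, short stance | Theorem 3 |
| Vertical | Symmetric gaits with $\eta=1$ | Stiff leg, light damping, $\rho$ near $0$ | Theorem 4 |

**The Price of Symmetry:** Theorem 1 is a Clausius-type inequality for every periodic gait. Under radial gravity it bounds from below the braking needed for a given asymmetry, and the asymmetry needed for a given amount of braking.

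**Gaits at the Limit:** Theorem 2 constructs stabilizable gaits that approach equality. Hence asymmetry is not needed to power a hopper from the hip.

**The Role of Gravity:** Theorem 3 carries the limit over to vertical gravity for short stances with $\rho$ bounded below, however light the damping. Theorem 4 shows that the asymmetry theorem has no unconditional extension.

### 1.3 Paper Overview

Section 2 presents the models and the four theorems. Section 3 discusses their meaning and limitations, and Section 4 concludes. The longer proofs are in Appendices A–D.

## 2 Model and Formal Analysis

### 2.1 Hybrid Dynamics

We choose units in which the mass $m$, rest length $r_0$ and stiffness $k$ equal one. Then $g$ stands for $mg/(kr_0)$, and $b$ stands for $b/\sqrt{km}$, which is twice the damping ratio. The leg angle $\theta$ is measured from the vertical and is positive when the hip is ahead of the toe. With hip torque $\tau$, the stance dynamics are

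$$\ddot r=1-r-b\dot r+\frac{L^2}{r^3}-g\,c(\theta),\qquad \dot\theta=\frac{L}{r^2},\qquad \dot L=\tau-g\,r\,c'(\theta).\tag{1}$$

We consider two choices of $c$.

- The **vertical model** has $c=\cos\theta$. It is the exact pitch-locked SLIP, equations (1a) and (1b) of Rozen-Levy et al. (2026).
- The **radial model** has $c\equiv1$. It is the setting of the asymmetry theorem.

A stance begins and ends at $r=1$. In between, $0<r<1$, and throughout, $|\theta|<\pi/2$. The torque may be any integrable function. Put $K=L^2/2$ and let $P=\tau\dot\theta$ be the hip power. The energy

$$E=\tfrac12\dot r^2+K/r^2+\tfrac12(1-r)^2+grc$$

satisfies $\dot E=P-b\dot r^2$.

A flight starts with upward velocity, ends with downward velocity, and preserves $E$ and the horizontal velocity. The controller picks the touchdown angle. In the radial model, flight therefore reverses the vertical velocity. Writing $\psi=\arctan(L/|\dot r|)$ at touchdown (td) and liftoff (lo), this is the reset map (19) of Rozen-Levy et al. (2026):

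$$\psi_{\rm lo}-\psi_{\rm td}=\Delta,\qquad \Delta:=-(\theta_{\rm lo}+\theta_{\rm td}).\tag{2}$$

A *gait* is a periodic sequence of stances and flights. It is *symmetric* if $\Delta=0$ in every flight. In either model, a flight with $\Delta=0$ maps $(\theta,\dot r,L)$ to $(-\theta,-\dot r,L)$.

For $b>0$ define, over one period,

$$W_\pm=\int\max(\pm P,0)\,dt,\qquad D=b\int\dot r^2\,dt,\qquad \eta=\frac{D}{W_+},\qquad \rho=\min r,\qquad \delta=1-\rho .$$

Periodicity gives $W_+-W_-=D>0$. We measure asymmetry by the energy that it moves into the radial motion,

$$A=\tfrac12\sum_{\rm flights}\left(\dot r_{\rm td}^2-\dot r_{\rm lo}^2\right).$$

Symmetric gaits have $A=0$.

### 2.2 The Work Inequality

**Theorem 1 (Tradeoff of Braking and Asymmetry).** *Every gait of either model satisfies*

$$\rho^2W_+-W_-\le A+\Gamma,\qquad \Gamma:=-g\int(1-r^3)\,\dot c\;dt,\tag{3}$$

*where the integral is over the stances of one period. In the radial model $\Gamma=0$.*

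**Proof.** By (1),

$$\dot K=r^2P-gr^3\dot c.\tag{4}$$

Hence $H=K+gc$ satisfies $\dot H=r^2P+g(1-r^3)\dot c$. At $r=1$ we have $H=E-\dot r^2/2$, so the flights together lower $H$ by $A$. The stances must raise it by the same amount, which gives $\int r^2P\,dt=A+\Gamma$. Now use $\rho\le r\le1$. ∎

The left side of (3) equals both $D-(1-\rho^2)W_+$ and $\rho^2D-(1-\rho^2)W_-$.

**Corollary 1.** *In the radial model, every symmetric gait has*

$$\eta\le1-\rho^2 .$$

*Every period one gait of that model, with liftoff speed $v$, satisfies*

$$\tfrac12v^2\,\sin\Delta\,\sin(\psi_{\rm lo}+\psi_{\rm td})\ \ge\ \rho^2D-(1-\rho^2)W_- .$$

*In particular, if the hip never brakes then $|\sin\Delta|\ge2\rho^2D/v^2$.*

**Proof.** For the first claim put $A=0$. For the second, $A=\tfrac12v^2(\sin^2\psi_{\rm lo}-\sin^2\psi_{\rm td})$, which factors as stated by (2). ∎

### 2.3 Gaits That Approach the Limit

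Call a period one gait *deadbeat stabilizable* if some torque profile, depending smoothly on time and on the touchdown state, makes the liftoff return map constant near the fixed point. The stepping rule is required to be $\theta_{\rm td}=-\theta_{\rm lo}-\Delta$ with $\Delta$ fixed. A symmetric gait then steps symmetrically during transients as well.

**Theorem 2 (Sharpness).** *Fix $\rho_*\in(0,1)$.*

*(a) Consider the radial model with $0<g<(1-\rho_*)/2$, and let $\lambda\in[0,1]$. For every sufficiently small $b>0$ there is a sequence of period one gaits along which*

$$\rho\to\rho_*,\qquad A/W_+\to\lambda\rho_*^2,\qquad W_-/W_+\to(1-\lambda)\rho_*^2 .$$

*For $\lambda=0$ these gaits are symmetric.*

*(b) Consider either model, with any $b>0$ and any tolerance $\nu>0$. For every sufficiently small $g>0$ there is a symmetric period one gait with $|\rho-\rho_*|<\nu$ and $|\eta-(1-\rho_*^2)|<\nu$.*

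*All these gaits have smooth torque and are deadbeat stabilizable.*

The symmetric gaits of the radial model have $\int\tau\,dt=0$, so they are consistent with the asymmetry theorem. Nevertheless the hip is their only source of energy.

The construction uses two lemmas. The first lets a small torque correct any small error.

**Lemma 1 (Steering).** *Let $b\ge0$ and $0\le g<2/3$. Consider a solution of (1) on a compact interval $I$ with $\tau=0$ and $L>0$. Suppose that $\dot r=gc'(\theta)=0$ at some instant of $I$. Then there are smooth $\varphi_1,\dots,\varphi_4$, supported in the interior of $I$, with the following property. Under the torque $\sum a_i\varphi_i$, the derivative of the final state with respect to $a\in\mathbb R^4$ is invertible at $a=0$.*

**Proof.** See Appendix A. ∎

The second lemma provides the Carnot cycle. An *ideal cycle* is a stance of the radial model driven by two impulses.

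1. The leg compresses without torque, with $K=K_c>0$ and $L>0$, until it stops at $r=\rho_*$ at time $0$.
2. A forward impulse raises $K$ to $K_h>K_c$.
3. The leg extends without torque to $r=1$.
4. A braking impulse lowers $K$ to $K_c+\lambda(K_h-K_c)$.

We require the final speed to equal the touchdown speed. We also require

$$\gamma:=\tfrac12(\Theta+\psi_{\rm td}+\psi_{\rm lo})<\pi/2,\tag{5}$$

where $\Theta$ is the angle swept by the leg.

**Lemma 2 (Ideal Cycles).** *An ideal cycle with $\dot r\ne0$ at both ends exists in the setting of Theorem 2(a). One also exists for $g=0$, $\lambda=0$ and every $b>0$.*

**Proof.** See Appendix B. ∎

**Proof of Theorem 2.** Take the ideal cycle of Lemma 2, on a time interval $[t_-,t_+]$. The radial stance dynamics are invariant under rotation, so we may set

$$\theta_{\rm td}=\psi_{\rm td}-\gamma,\qquad \theta_{\rm lo}=\gamma-\psi_{\rm lo}.$$

By (5), $|\theta|<\pi/2$ throughout. The liftoff velocity is $v(\sin\gamma,\cos\gamma)$ and the touchdown velocity is $v(\sin\gamma,-\cos\gamma)$, so a flight joins them. If $\lambda=0$, then $\psi_{\rm td}=\psi_{\rm lo}$ and the flight is symmetric.

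Keep the liftoff state and $\theta_{\rm td}$ fixed. Replace the impulses by smooth one-signed pulses with the same integrals, supported in $(0,h)$ and $(t_+-h,t_+)$. Let $h\to0$. In case (b), also let $g\to0$ in the chosen model; the two models agree at $g=0$.

Integrate (1) backward from the liftoff state to time $0$. By continuous dependence, $r$, $\dot r$, $\theta$ and $L(t)+\int_t^{t_+}\tau$ converge uniformly to their ideal values. The state at time $0$ therefore tends to the ideal state just before the first impulse. The touchdown state produced by the flight also tends to its ideal value.

Apply Lemma 1 to the compression arc $[t_-,0]$. The implicit function theorem gives coefficients $a\to0$ that join these two states exactly. Since $\dot r\neq0$ at $t_\pm$, the leg stays compressed strictly between these times. We have obtained a period one gait with smooth torque.

The work of the steering torque tends to zero. The two pulses act at lengths tending to $\rho_*$ and to $1$. Hence

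$$W_+\to\frac{K_h-K_c}{\rho_*^2},\qquad W_-\to(1-\lambda)(K_h-K_c),\qquad A\to\lambda(K_h-K_c).$$

These are the required limits.

Finally, the derivative in Lemma 1 remains invertible along the constructed gait. We can thus choose $a$ as a smooth function of the touchdown state so that the nominal state is reached after time $|t_-|$. The return map is then locally constant. ∎

### 2.4 The Limit Under Vertical Gravity

In the vertical model, $\Gamma$ offers a second way to remove $K$. For a well damped leg it is easy to bound. Let $T_s$ be the stance time.

**Proposition 1.** *Consider a symmetric period one gait of the vertical model with $\theta$ monotone in stance and $\rho\le\cos\theta_{\rm lo}$. If $\beta:=3gT_s/(4b)<1$, then*

$$\eta\le\frac{1-\rho^2}{1-\beta}.$$

**Proof.** The total decrease of $\cos\theta$ is $1-\cos\theta_{\rm lo}\le\delta$, and $0\le1-r^3\le3\delta$. Hence $\Gamma\le3g\delta^2$. The Cauchy–Schwarz inequality gives $D\ge4b\delta^2/T_s$. So $\Gamma\le\beta D$, and (3) gives the claim. ∎

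This bound is lost as $b\to0$. The next theorem has no condition on the damping or on the shape of the stance. In physical units its parameter is $\varepsilon=gT_s^2/r_0$.

**Theorem 3 (Carnot Limit Under Vertical Gravity).** *For each $\rho_0\in(0,1)$ there are $\varepsilon_0,C>0$, depending only on $\rho_0$, with the following property. Every symmetric period one gait of the vertical model with $b>0$, $\rho\ge\rho_0$ and $\varepsilon:=gT_s^2\le\varepsilon_0$ satisfies*

$$\eta\le(1+C\varepsilon)(1-\rho^2).$$

**Proof.** Appendix C compares the stance with its own mirror image and shows that

$$|\Gamma|\le C_1\varepsilon\,(\delta W_++D),\tag{6}$$

with $C_1$ depending only on $\rho_0$. Since $\delta\le1-\rho^2$, inequality (3) gives $(1-C_1\varepsilon)D\le(1+C_1\varepsilon)(1-\rho^2)W_+$. Take $\varepsilon_0\le1/(2C_1)$ and $C=4C_1$. ∎

If also $C\varepsilon\le\rho_0^2$, then $\eta<1$. In that regime a period one gait whose hip never brakes must step asymmetrically. The factor $1-\rho^2$ is optimal, because the gaits built for Theorem 2(b) have $T_s$ fixed as $g\to0$.

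### 2.5 Symmetric Stepping with Forward Torque

**Theorem 4 (Failure of the Asymmetry Theorem Under Vertical Gravity).** *Let $0<g\le1/20$ and $\rho_1>0$. For every sufficiently small $b>0$, the vertical model has a symmetric period one gait with $\rho<\rho_1$, $T_s<4$, and smooth torque, such that*

$$\tau>0\quad\text{and}\quad\dot\theta>0\quad\text{throughout stance.}$$

*In particular $\int\tau\,dt>0$ and $\eta=1$. The gait is deadbeat stabilizable.*

Here $\varepsilon<16g$ can be arbitrarily small, so Theorem 3 needs its lower bound on $\rho$.

The proof perturbs an undamped gait. It uses the adjoint of the linearization of (1):

$$\begin{aligned}
\ddot x-b\dot x+x&=-3\dot\theta^2x+2\dot\theta z/r-gc'y,\\
\dot y&=z/r^2-2\dot\theta x/r,\\
\dot z&=-g\,(c'x+rc''y).
\end{aligned}\tag{7}$$

Let $(r_1,\theta_1,L_1)$ be a first order variation of (1) under an added radial force $F_1$ and an added torque $\tau_1$. It obeys (7) with the sign of $b$ reversed, and with $F_1$ and $\tau_1$ added to the first and third right sides. Differentiation gives

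$$\frac{d}{dt}\left(x\dot r_1-\dot xr_1+bxr_1+yL_1-z\theta_1\right)=xF_1+y\tau_1.\tag{8}$$

The pairing on the left is nondegenerate.

**Lemma 3 (Compensating a Light Damper).** *In either model with $g<2/3$, take a period one gait with $b=0$, $\tau=0$ and $L>0$. Let its stance be $[-T,T]$, with $\dot r(0)=\theta(0)=0$, $\ddot r(0)>0$ and $\dot r(T)>0$. Let $(x,y,z)$ solve (7) along it with*

$$(x,\dot x,y,z)(0)=(0,0,1,0).\tag{9}$$

*Suppose that $u$ is smooth and even, and that*

$$\int_{-T}^Tu\dot\theta\,dt=\int_{-T}^T\dot r^2\,dt,\qquad \int_{-T}^Tuy\,dt=\int_{-T}^T\dot rx\,dt.\tag{10}$$

*Then for all small $b>0$ there is a deadbeat stabilizable symmetric period one gait with the same touchdown state, liftoff state and stance time. Its torque is smooth and equals $bu+O(b^2)$ uniformly.*

**Proof.** On the undamped stance $r$ is even and $\theta$ is odd, so that gait is symmetric. We claim that $\int(u\tilde y-\dot r\tilde x)\,dt=0$ for every solution $(\tilde x,\tilde y,\tilde z)$ of (7).

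The solutions with $\dot{\tilde x}(0)=\tilde y(0)=0$ form a two-dimensional space. They have $\tilde x$ even and $\tilde y$ odd, so their integrand is odd. Since $\ddot r(0)\ne0$, a complementary space is spanned by $(x,y,z)$ and by the solution $(\dot r,\dot\theta,\dot L)$. For these two the claim is (10).

Now start from the undamped touchdown state, with damping $b$ and torque $bu+\sum a_i\varphi_i$, where the $\varphi_i$ come from Lemma 1. Let $\Phi(b,a)$ be the state at time $T$. Apply (8) with $F_1=-\dot r$ and $\tau_1=u$. The claim gives $\partial_b\Phi(0,0)=0$, while $\partial_a\Phi(0,0)$ is invertible. Hence $\Phi(b,a)=\Phi(0,0)$ has a solution $a=O(b^2)$.

Since $\dot r(\pm T)\neq0$, this solution is a stance, and the original flight closes it into a gait. Stabilizability follows as in Theorem 2. ∎

**Lemma 4 (Deep Compression).** *Let $0<g\le1/20$. For all sufficiently small $\rho$, the vertical model has an undamped gait as in Lemma 3 with $r(0)=\rho$ and $T<2$, along which the function*

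$$j=y-\kappa\dot\theta,\qquad \kappa=\int_0^T\dot rx\,dt\Big/\int_0^T\dot r^2\,dt,$$

*satisfies $j(0)<0<j(T)$.*

**Proof.** See Appendix D. ∎

**Proof of Theorem 4.** Take the gait of Lemma 4 with $\rho<\rho_1$. The solution (9) has $x$ odd and $y$ even, so $j$ is even. Because $j$ takes both signs, there is a smooth, even, strictly positive $u$ with $\int uj\,dt=0$. Scale $u$ by a positive constant so that $\int u\dot\theta\,dt=\int\dot r^2\,dt$. Then

$$\int uy\,dt=\kappa\int u\dot\theta\,dt=\int\dot rx\,dt,$$

so (10) holds. Lemma 3 provides the gait. For small $b$, its torque $bu+O(b^2)$ and its angular velocity are strictly positive. ∎

## 3 Discussion

### 3.1 Application to the Jerboa

Rozen-Levy et al. (2026) report a total mass of 3.49 kg, $r_0=0.2$ m and $b=40$ N·s/m, with compression of about one tenth of the leg length. In physical units $\beta=3mgT_s/(4br_0)$.

Consider the vertical model with these values, and a symmetric gait as in Proposition 1 with $\rho\ge0.9$ and $T_s\le0.12$ s. Then $\beta<0.386$, so $\eta<0.31$. Whatever the controller, the hip must do more than three times as much positive work as the leg dissipates. This gives a quantitative reason to prefer asymmetric stepping on that machine.

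### 3.2 Size of the Torque

Large torques are not needed to approach the limit when damping is light. In the radial model, the solution (9) is $x=z=0$, $y=1$. The second condition in (10) then says that $u$ has mean zero.

Choose $u$ positive near $0$, negative near $\pm T$, and zero elsewhere. Lemma 3 gives symmetric gaits with torque $O(b)$. For narrow enough pulses and small enough $b$, their efficiency is as close to $1-\rho^2$ as desired.

### 3.3 Limitations

The bounds remain valid if torque or friction limits are imposed. The vertical model bounds also cover constant-pitch gaits of the full three degree of freedom model, for any offset of the mass center, because the hip then obeys (1) exactly. They do not cover gaits in which the body pitches.

The constructions use the pitch lock and the pinned toe. As in the asymmetry theorem, liftoff occurs at the rest length, so the damper may pull briefly on the ground. The compression in Theorem 4 is far beyond the Jerboa's range. That example marks the boundary of what can be proved and is not proposed as a gait for hardware.

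The efficiency $\eta$ counts mechanical work at the hip joint. A hip spring or a regenerative drive could recover part of $W_-$. We have not computed the constants in Theorem 3, and we do not know whether its factor $1+C\varepsilon$ can be removed.

## 4 Conclusion

For the pitch-locked hopper with radial gravity, stepping asymmetry is needed only for efficiency. Symmetric gaits powered by the hip exist and can be stabilized, and $1-\rho^2$ is the sharp bound on their efficiency. Under vertical gravity the same limit governs period one gaits with short stances and compression bounded away from the full leg length. When the leg is almost fully compressed, gravity can take the place of asymmetry entirely.

## References

Ankaralı MM and Saranlı U (2010) Stride-to-stride energy regulation for robust self-stability of a torque-actuated dissipative spring-mass hopper. *Chaos* 20: 033121.

Bender CM, Brody DC and Meister BK (2000) Quantum mechanical Carnot engine. *Journal of Physics A* 33: 4427–4436.

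Drama Ö and Badri-Spröwitz A (2019) Trunk pitch oscillations for energy trade-offs in bipedal running birds and robots. arXiv:1909.09378.

Kowalczyk P and Wróblewska Z (2026) Minimal discontinuous SLIP model for asymmetric human running gaits. arXiv:2612.00017.

Raibert MH (1986) Symmetry in running. *Science* 231: 1292–1294.

Rozen-Levy S, McMahon G and Koditschek D (2026) Hip energized monopedal hopping. arXiv:2608.10387.

Saranlı U, Schwind WJ and Koditschek DE (1998) Toward the control of a multi-jointed, monoped runner. In: *IEEE International Conference on Robotics and Automation*.

Sato A and Buehler M (2004) A planar hopping robot with one actuator: design, simulation, and experimental results. In: *IEEE/RSJ International Conference on Intelligent Robots and Systems*.

Sever İ, Karagöz OK and Ankaralı MM (2026) Central pivot point control of a body-attached spring-mass runner: periodic gaits, stabilization, template embedding and approximate analytic return maps. arXiv:2611.02564.

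Shen ZH and Seipel JE (2012) A fundamental mechanism of legged locomotion with hip torque and leg damping. *Bioinspiration & Biomimetics* 7: 046010.

Tea PL and Falk H (1968) Pumping on a swing. *American Journal of Physics* 36: 1165–1166.

## A Proof of the Steering Lemma

Suppose that the final variations produced by smooth torques supported in the interior of $I$ form a proper subspace of $\mathbb R^4$. By (8), some nonzero solution of (7) then has $\int y\tau_1\,dt=0$ for all such torques. Hence $y\equiv0$ on $I$.

Write $x=rq$. The second equation of (7) gives $z=2Lq$. The third gives $\dot z=\dot Lq$, since $\dot L=-grc'$. Therefore $q$ is a constant multiple of $L^{-1/2}$.

Substitute into the first equation of (7) and use (1) for $\ddot r$:

$$(1-2b\dot r-gc)\,q+(2\dot r-br)\,\dot q+r\ddot q=0 .$$

At the distinguished instant, $\dot r=\dot L=0$ and $\ddot L=-gc''L/r$. Thus $\dot q=0$ and $r\ddot q=gc''q/2$, which gives

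$$(1-gc+gc''/2)\,q=0 .$$

The coefficient is at least $1-3g/2>0$. So $q\equiv0$ and the solution is zero, a contradiction. We may therefore choose four torques whose final variations are independent. ∎

## B Existence of Ideal Cycles

Write $\rho=\rho_*$. Start at $r=\rho$, $\dot r=0$. Flow backward with $K=K_c$ and forward with $K=K_h$ until $r=1$. Let $w$ and $w'$ be the two radial speeds there. The requirement of equal speeds is

$$\tfrac12(w'^2-w^2)+\lambda(K_h-K_c)=0.\tag{11}$$

### B.1 Light Damping

For $b=K_c=K_h=0$ the motion is $r=1-g-(1-g-\rho)\cos t$. It crosses $r=1$ transversally because $g<(1-\rho)/2$. So we can fix a small $K_c>0$ such that, for $b=0$ and $K_h=K_c$, the crossings are transversal and (5) holds. Equation (11) holds there by time reversal.

At $b=0$, conservation of energy shows that the derivative of the left side of (11) with respect to $K_h$ is $\rho^{-2}-1+\lambda>0$. Hence (11) has a solution $K_h$ near $K_c$ for all small $b>0$, and (5) persists. The energy balance is

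$$(\rho^{-2}-1+\lambda)(K_h-K_c)=D>0,$$

so $K_h>K_c$.

### B.2 Arbitrary Damping with $g=\lambda=0$

Now $\ddot r+b\dot r=f(r):=1-r+L^2/r^3$. The function $f$ is positive and decreasing on $[\rho,1]$.

*Compression.* Here $\dot r\le0$, so $\ddot r\ge1-r$. The backward solution thus reaches $r=1$ within time $\pi/2$. Integrating the equation over the compression gives $w>b\delta$. As $K_c\to0$, the angle swept in compression and the angle $\psi_{\rm td}$ both tend to zero.

*Extension.* Here $\dot r>0$, because $\ddot r=f>0$ whenever $\dot r=0$. The quantity $p=\dot r+b(r-\rho)$ has $\dot p=f\ge L^2$, so $r$ reaches $1$ in finite time. Also $p\dot p\ge\dot rL^2/r^3$, which gives

$$p\ge L\sqrt{\rho^{-2}-r^{-2}}.\tag{12}$$

Thus $w'\to\infty$ as $K_h\to\infty$. For $K_h=K_c$, dissipation gives $w'<w$. Since $w'$ is continuous in $K_h$, some $K_h>K_c$ has $w'=w$.

*The swept angle.* For this $K_h$ put $n=\dot r-b(r-\rho)$. It is positive just after the bottom and at liftoff. At any zero of $n$,

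$$\dot n=f(r)-2b^2(r-\rho),$$

which is strictly decreasing in $r$. A maximal interval on which $n<0$ would begin with $\dot n\le0$ and end with $\dot n\ge0$, and this is impossible. So $n\ge0$, that is, $p\le2\dot r$. By (12), the angle swept in extension is

$$\int_\rho^1\frac{L\,dr}{r^2\dot r}\le2\int_\rho^1\frac{dr}{r^2\sqrt{\rho^{-2}-r^{-2}}}=2\arccos\rho<\pi .$$

Since $\psi_{\rm lo}=\psi_{\rm td}$, condition (5) holds for small $K_c$. ∎

## C Proof of the Gravity Estimate

We prove (6). The constants implied by $\lesssim$ and $\asymp$ depend only on $\rho_0$, and $\varepsilon$ is small in terms of them.

Place the stance on $[-T,T]$, so that $gT^2=\varepsilon/4$. Symmetry gives $\theta(-T)=-\theta(T)$ and $\dot r(-T)=-\dot r(T)$. Let $\Lambda=\max|L|$ and $V=\int|\dot c|\,dt$. Since $\theta$ vanishes somewhere, $|\theta|\lesssim T\Lambda$, and so $V\lesssim T^2\Lambda^2$.

If $\Lambda^2\le8W_+$, then $|\Gamma|\le3g\delta V\lesssim\varepsilon\delta W_+$ and we are done.

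Assume from now on that $\Lambda^2>8W_+$. We have $W_-\le W_+$, so by (4) any two values of $K$ differ by at most $W_++gV\le\Lambda^2/4$. Hence $|L|\ge\Lambda/\sqrt2$ throughout. After a reflection we may take $L>0$. Then $\theta$ increases from $-\alpha$ to $\alpha$, where $\alpha\asymp T\Lambda$ and $\alpha<\pi/2$.

### C.1 The Sweep Is Limited by the Compression

Let $w=\dot r(T)$. The liftoff velocity points upward, so

$$w\ge L(T)\tan\alpha\gtrsim\alpha^2/T .$$

Put $a=\delta+\Lambda^2/\rho^3$. By (1), $\ddot r+b\dot r\le a$. Integrating from $t$ to $T$ and using $r(t)\le1$ gives $\dot r(t)\ge w-a(T-t)$. Integrating again gives $\delta\ge ws-as^2/2$ for $0<s\le T$.

Take $s=\min(T,\sqrt{\delta/a})$. Then $w\lesssim\delta/T+\sqrt{a\delta}$, and so $\alpha^2\lesssim\delta+T\delta+\alpha\sqrt\delta$. Therefore $\alpha^2\lesssim\delta(1+T)$. With $\ell=\min(1,T)$, this gives

$$\alpha^2\ell\lesssim\delta T.\tag{13}$$

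### C.2 Comparison with the Mirror Image

For $t\in[0,T]$ write $[f](t)=f(t)-f(-t)$ and $\bar f(t)=\tfrac12\big(f(t)+f(-t)\big)$. Expanding the products shows that

$$\int_{-t}^tf\,\dot c\,ds=\int_0^t\big(\bar f\,d[c]+[f]\,d\bar c\big).\tag{14}$$

The total variation of $\bar c$ is at most $\alpha^2$. Define

$$R=\max|[r]|,\qquad Z=\int_0^T|d[c]|,\qquad N=W_++g(Z+\alpha^2R).$$

Apply (14) with $f=1-r^3$ in the definition of $\Gamma$, and with $f=r^3$ in (4). This gives

$$|\Gamma|\lesssim g(\delta Z+\alpha^2R),\qquad |[K]|\lesssim N.\tag{15}$$

*The angle.* We have

$$\frac{d[c]}{dt}=-\big(\sin\theta(t)+\sin\theta(-t)\big)\dot\theta(t)+\sin\theta(-t)\,[\dot\theta](t).$$

The sum $\theta(t)+\theta(-t)$ vanishes at $T$ and has derivative $[\dot\theta]$. So the sum of sines is at most $T\max|[\dot\theta]|$ in absolute value. It follows that $Z\lesssim T^2\Lambda\max|[\dot\theta]|$.

Next, $|[\dot\theta]|\lesssim|[L]|+\Lambda R$. Since $[K]=\bar L\,[L]$, we also have $\Lambda|[L]|\lesssim N$. Thus

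$$Z\lesssim T^2N+\alpha^2R.\tag{16}$$

*The length.* The function $\xi=[r]$ satisfies $\xi(T)=\dot\xi(T)=0$ and

$$\ddot\xi+\xi=[2K/r^3]-g[c]-b[\dot r].$$

By (15) and $|[c]|\le Z$, the first two terms on the right are $\lesssim N+\Lambda^2|\xi|$ in absolute value.

Solve backward from $T$ by variation of constants. The kernel $\sin(s-t)$ is bounded by $\ell$, and $\ell T\Lambda^2\lesssim1$. Gronwall's inequality gives

$$R\lesssim\ell\,(TN+bU),\qquad U:=\int_{-T}^T|\dot r|\,dt .$$

Now $2\delta\le U$, and $bU^2\le2TD$ by the Cauchy–Schwarz inequality. Hence $b\delta U\le TD$. Together with (13), this yields

$$\alpha^2R\lesssim T^2(\delta N+D).\tag{17}$$

*Conclusion.* By (16), (17) and $D\le W_+\le N$, we have $Z+\alpha^2R\lesssim T^2N$. So $N-W_+\lesssim\varepsilon N$, and therefore $N\lesssim W_+$. Substituting $Z\lesssim T^2W_+$ and (17) into (15) proves (6). ∎

## D Deeply Compressed Gaits

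We prove Lemma 4. Fix $0<g\le1/20$ and let $\sigma>0$ be small. Implied constants, and the required smallness of $\sigma$, may depend on $g$. Solve the vertical model with $b=\tau=0$ from

$$r(0)=\rho=\sigma^{10},\qquad \dot r(0)=\theta(0)=0,\qquad \dot\theta(0)=\sigma^{-3}.$$

### D.1 The Undamped Stance

Write $\ddot r=1-g-r+e$, where $e=g(1-\cos\theta)+r\dot\theta^2\ge0$ and $e(0)=\sigma^4$. We continue the differential equation past $r=1$ if necessary. Consider the largest initial subinterval of $[0,2]$ on which $e\le g$ and $\theta\le1$. There

$$r=\rho+(1-g-\rho)(1-\cos t)+\int_0^t\sin(t-s)\,e(s)\,ds .$$

On $[0,2]$ we have $t^2/3\le1-\cos t\le t^2/2$ and $\sin t\ge0.45\,t$. Hence

$$\rho+t^2/4\le r\le\rho+t^2/2,\qquad t/3\le\dot r\le t.\tag{18}$$

Both $r$ and $\theta$ increase, so $L\le\rho^2\sigma^{-3}+gtr\theta$. Thus

$$\dot\theta\le\frac{\rho^2\sigma^{-3}}{r^2}+\frac{gt}{r}\,\theta .$$

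By (18), the first term has integral at most $\frac\pi2\sigma^2$. The coefficient $gt/r$ has integral at most $2g\log(1+1/\rho)$. Since $2g\le1/10$, Gronwall's inequality gives $\theta\le\frac\pi2\sigma^2(2/\rho)^{1/10}$. Substituting back and using $t\le2\sqrt r$, we get

$$0\le\theta\le2\sigma,\qquad 0<\dot\theta\le\sigma/\sqrt r.\tag{19}$$

Hence $e\lesssim\sigma^2$, and these bounds extend to all of $[0,2]$.

By (18), $r$ reaches $1$ at a time $T\in(1,2)$, with $\dot r(T)\ge1/3$. By (19), the velocity there points upward. Reflection in $t=0$ gives a gait as in Lemma 3.

On $[0,\sqrt\rho]$ we have $r\le3\rho/2$ and $L\ge\rho^2\sigma^{-3}$. Consequently

$$\theta(t)\ge\tfrac49\sigma^2\qquad\text{for }t\ge\sqrt\rho.\tag{20}$$

### D.2 The Adjoint Solution

Equations (7) read

$$\ddot x+x=F:=\dot\theta\Big(\frac{2z}{r}-3\dot\theta x\Big)+gy\sin\theta,\qquad r\dot y=\frac zr-2\dot\theta x,\qquad \dot z=g(x\sin\theta+ry\cos\theta).$$

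Let $Y(t)=\int_0^ty\,ds$. We claim that

$$\dot y>0\quad\text{and}\quad|x|<tY\qquad\text{on }(0,T].\tag{21}$$

This holds for small $t$, because $z\sim g\rho t$ and $x=O(t^3)$. Suppose that it holds on $(0,t_1)$, and let $0<t\le t_1$.

Both $r$ and $y$ increase. Chebyshev's integral inequality and (18) give

$$\frac{rY}{6}\le\Big(\rho+\frac{t^2}{12}\Big)Y\le\int_0^try\,ds\le rY .$$

Also $\int_0^t|x|\sin\theta\,ds\le2\sigma t^2Y\le8\sigma rY$. For small $\sigma$ we obtain

$$\frac{gY}{7}\le\frac zr\le2gY,\qquad |\dot\theta x|\le2\sigma Y .$$

Thus $\dot y>0$ and $0\le2z/r-3\dot\theta x\le Y/2$. Since $Y\le ty\le2\sqrt r\,y$, the bounds (19) give

$$gy\sin\theta\le F\le2\sigma y .$$

As $x=\int_0^t\sin(t-s)F(s)\,ds$, it follows that $0\le x\le2\sigma tY$. Both inequalities in (21) therefore hold strictly at $t_1$. By continuity they hold on all of $(0,T]$.

### D.3 The Change of Sign

By (20) and $y\ge1$, we have $F\gtrsim\sigma^2$ on $[\sqrt\rho,T]$. So $x\gtrsim\sigma^2$ on $[\tfrac12,1]$. Everywhere on $[0,T]$ we have $0\le x\le8\sigma y(T)$. Together with (18), these bounds give

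$$\sigma^2\lesssim\kappa\lesssim\sigma\,y(T).$$

Hence $j(0)=1-\kappa\sigma^{-3}<0$ for small $\sigma$. Since $\dot\theta(T)\le\sigma$, we also have

$$j(T)\ge\big(1-O(\sigma^2)\big)\,y(T)>0 .\qquad∎$$
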